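\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremone}{Theorem 1}
\newtheorem*{theoremtwo}{Theorem 2}
\newtheorem*{corollaryone}{Corollary 1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\msg}{\operatorname{msg}}
\newcommand{\agg}{\operatorname{agg}}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\cut}[1]{\lfloor #1 \rfloor}
\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}

\title{Separating Temporal Graph Networks from TGNv2\\ through a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Graph Networks (TGNs) are widely used on streams of interactions, yet
a moving average of past messages beats them at dynamic node affinity
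prediction. Tjandra, Barbero and Bronstein proved that this heuristic is beyond
the reach of every TGN, and that it comes within reach, along with all
autoregressive models, when messages carry node indices (TGNv2). We give simpler
proofs of both statements in their full generality. For the first, one event
between two nodes suffices, whatever the order of the average: the sender's
embedding is an explicit constant, while the correct answer depends on the
recipient. For the second, one associative operation serves as both message
aggregator and memory updater. It replaces the original matrix construction and
covers all batch sizes and message types at once.
\end{abstract}

\section{Introduction}
Temporal graphs record who interacted with whom, when, and how strongly. Temporal
Graph Networks (TGNs) \citep{rossi} learn from such data by keeping a memory
vector at each node and revising it as events arrive. They do well at link
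prediction, but on the Temporal Graph Benchmark they lose to elementary
heuristics at \emph{dynamic node affinity prediction} \citep{huang}.

In this task the model is given a node and must return a vector with one entry
for each possible recipient, such as a country's exports to each other country
in the coming year. A natural guess for an entry is the average of the last $k$
amounts sent to that recipient. \citet{tjandra} showed that TGNs cannot compute
this guess, and that their variant TGNv2 can. Their negative proof follows the
messages and memories of three nodes through two graphs, each with at least $2k$
events. Their positive proof maintains a buffer by conjugating a block shift
matrix with powers of a block permutation matrix, and then adapts the
construction to batches and to incoming events.

\paragraph{Contributions.}
We reprove both halves of this separation from the definitions. For the negative
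half, we observe that the counterexample need not grow with $k$. With one event,
the output of an arbitrary TGN can be written down in closed form, so the proof
needs no induction, no invariance lemma and no assumption on the batch size. For
the positive half, we treat messages and memories as objects of the same kind and
combine them by truncated concatenation. Correctness then follows from
associativity. The results belong to \citet{tjandra}, as do the explanation that
TGNs ignore node identities and the idea of storing $k$ features per recipient.
Our contribution is the shorter route to them.

\section{One Event Exposes the Limitation of Temporal Graph Networks}
\label{sec:main}
Let nodes have arbitrary but fixed distinct indices in $\{1,\dots,n\}$, and fix
an order $k\ge1$. A \emph{word} is a finite list of real numbers. We write $ab$
for the concatenation of two words, and $\cut{a}$ for the first $k$ entries of
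$a$ (all of $a$ if it is shorter). Let $H_{ij}(t)$ list the features sent from
$i$ to $j$ up to time $t$, newest first, followed by $k$ zeros. The
\emph{autoregressive model} with weights $\mathbf{w}\in\R^k$ is
\begin{equation}\label{eq:target}
  \hat{\mathbf{y}}_t[i,j]=\mathbf{w}\cdot\cut{H_{ij}(t)} .
\end{equation}
The \emph{moving average} is the case $\mathbf{w}=(1/k,\dots,1/k)$, and
\emph{persistent forecasting} is the moving average with $k=1$. Counting missing
features as zero is the convention of \citet[Appendix B.3]{tjandra}.

A \emph{formulation} of TGN is any choice of the modules listed in
Appendix~\ref{app:recap}. It \emph{represents} \eqref{eq:target} on $n$ nodes if,
for every temporal graph with indices in $\{1,\dots,n\}$, every node $i$ has
embedding $\mathbf{z}_i(t)=\hat{\mathbf{y}}_t[i,\cdot]\in\R^n$ once the events up
to time $t$ have been processed.

\begin{theorem}\label{thm:negative}
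For all $n\ge2$ and $k\ge1$, the moving average of order $k$ on $n$ nodes is not
represented by any formulation of TGN.
\end{theorem}

The proof is in Appendix~\ref{app:negative}. Let $u$ send the value $1$ to $v$,
and let nothing else happen. Every module then receives inputs that are the same
for all $u$ and $v$, so the sender's embedding is a constant. The moving average
is not a constant, because its only nonzero entry is in position $v$.

Taking $k=1$ rules out persistent forecasting. A general autoregressive model may
give no weight to the newest event, so to rule it out we send $k$ events in place
of one (Appendix~\ref{app:corollary}). The same argument shows that the
impossibility does not depend on how missing features are treated.

\begin{corollary}\label{cor:ar}
For all $n\ge2$, $k\ge1$ and nonzero $\mathbf{w}\in\R^k$, the model
\eqref{eq:target} on $n$ nodes is not represented by any formulation of TGN. For
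$n\ge3$, this holds even if the entry $[i,j]$ has to be correct only after $i$
has sent at least $k$ events to $j$.
\end{corollary}

The hypotheses $\mathbf{w}\ne\zero$ and $n\ge2$ are implicit in the original
statements and cannot be dropped. A TGN can output zero, and for $n=1$ the
construction behind Theorem~\ref{thm:positive} needs no index and is a TGN.

\subsection{TGNv2: One operation for aggregation and memory}
TGNv2 \citep{tjandra} differs from TGN only in that the message functions for an
event from $i$ to $j$ also receive encodings $\phi_n(i)$ and $\phi_n(j)$ of the
two indices. This is enough to remove the obstruction.

\begin{theorem}\label{thm:positive}
For all $n\ge1$, $k\ge1$ and $\mathbf{w}\in\R^k$, some formulation of TGNv2 with
memory dimension $nk$ represents \eqref{eq:target} on $n$ nodes, however the
events are batched. This includes moving averages and persistent forecasting.
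\end{theorem}

In the proof (Appendix~\ref{app:positive}), each message and each memory holds
one word per recipient. We multiply two such objects by concatenating
corresponding words and keeping the first $k$ entries. This product is
associative, and batching only inserts brackets into it. Messages that should
have no effect are set to the identity. Since TGNv2 may also ignore the indices,
Theorems~\ref{thm:negative} and~\ref{thm:positive} together show that it is
strictly more expressive than TGN.

\section{Comparison of the Proofs}
Table~\ref{tab:comparison} lists what each proof uses. Our counterexample is as
small as possible: with no events the target is zero, and with one index a TGN
computes it. Its size also settles the question of batching. The original
calculation gives every message zero memories as arguments, which amounts to
placing all events in one batch. Smaller batches call for a further induction. A
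single event forms one batch under every batching rule.

\begin{table}[ht]
\centering
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:comparison}
\smallskip
\begin{tabular}{llll}
\toprule
 & & \citet{tjandra} & This paper\\
\midrule
Theorem 1 & Nodes per graph & 3 & 2\\
 & Events per graph & at least $2k$ & 1\\
 & Memories computed & 6, matched in pairs & 2, both constants\\
\midrule
Theorem 2 & Machinery & matrices $\mathbf{P},\mathbf{Q},\mathbf{S},\mathbf{X},\mathbf{A}$
   & one associative product\\
 & Batches & separate unpacking step & rebracketing\\
 & Incoming events & separate tag and filter & identity element\\
\bottomrule
\end{tabular}
\end{table}

Both constructions for Theorem~\ref{thm:positive} use $nk$ memory coordinates.
Our individual messages are wider, with $n(k+1)$ coordinates against three. On
the other hand, our aggregated message keeps that width, whereas the original one
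grows with the batch.

\section{Related Work}
The closest work is \citet{tjandra}, which contains the only earlier proofs of
these statements that we know of. \citet{feldman} and \citet{zheng} cite the
separation in developing new affinity predictors. The former also prove a
different obstruction: the state of a standard RNN, LSTM or GRU cell cannot
reproduce an unbounded input. Impossibility arguments for networks without
identifiers go back to \citet{angluin}. Related limits of equivariant node
representations were proved by \citet{srinivasan} for static graphs, and by
\citet{gao} and \citet{souza} for temporal ones. Theorem~\ref{thm:negative} can
be deduced from the invariance of TGNs under relabelling, as \citet{tjandra}
point out, but that invariance must itself be proved by induction over the
batches. The one-event proof avoids this step. The tools behind
Theorem~\ref{thm:positive} are classical. Truncated concatenation is used for
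lookahead in parsing \citep{aho}, and associativity is the standard way to make an
aggregation independent of how its input is grouped \citep{lin,tangwongsan}.

\section{Conclusion}
We have reduced the separation of TGN from TGNv2 to the evaluation of a TGN on
one event and the associativity of truncated concatenation. The scope is that of
the original theorems. The negative result concerns models that read the whole
affinity vector from the sender's embedding, and it uses graphs whose node
features do not identify the nodes. The positive result allows a free choice of
modules, and makes no claim about what a particular recurrent cell can represent
or learn.

\appendix

\section{TGN Recap}\label{app:recap}
We use the model of \citet{rossi} in the form given by
\citet[Appendix A]{tjandra}. A temporal graph is a chronological list of events.
An interaction from $i$ to $j$ at time $t$ has a feature $e_{ij}(t)\in\R$, and a
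node event sets the node features $\mathbf{v}_i(t)$. The list is cut into
consecutive batches, by position or by time. Each memory $\mathbf{s}_i$ starts at
$\zero$. All the modules below are arbitrary functions, shared by all nodes.

\paragraph{Message Function.}
An interaction from $i$ to $j$ gives its source and its destination the
respective messages
\[
  \msg_s\bigl(\mathbf{s}_i,\mathbf{s}_j,\phi_t(\Delta t),e_{ij}(t)\bigr)
  \qquad\text{and}\qquad
  \msg_d\bigl(\mathbf{s}_j,\mathbf{s}_i,\phi_t(\Delta t),e_{ij}(t)\bigr).
\]
The memories are those at the start of the batch, and $\Delta t$ is the time
since the node's last update, or since time $0$ if there was none. A node event
gives the message $\msg_n(\mathbf{s}_i,t,\mathbf{v}_i(t))$. TGNv2 appends the
arguments $\phi_n(i),\phi_n(j)$ to $\msg_s$, and $\phi_n(j),\phi_n(i)$ to
$\msg_d$.

\paragraph{Message Aggregator and Memory Updater.}
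If a batch gives node $i$ the messages $\mathbf{m}_1,\dots,\mathbf{m}_b$, oldest
first, then
\[
  \mathbf{s}_i\leftarrow
  \mem\bigl(\agg(\mathbf{m}_1,\dots,\mathbf{m}_b),\mathbf{s}_i\bigr).
\]
A node that gets no message keeps its memory.

\paragraph{Embedding.}
With $\mathcal{N}_i^L([0,t])$ the $L$-hop temporal neighbourhood of $i$, where
$L\ge1$ and repeated interactions contribute one term each, the output is
\[
  \mathbf{z}_i(t)=g\bigl(\mset{\,h(\mathbf{s}_i(t),\mathbf{s}_j(t),e_{ij},
  \mathbf{v}_i(t),\mathbf{v}_j(t)) : j\in\mathcal{N}_i^L([0,t])\,}\bigr).
\]
Here $g$ is any function of a multiset, so it can absorb a decoder applied to the
embedding.

\section{Proofs}
We write $\boldsymbol{\delta}_v$ for the $v$-th standard basis vector of $\R^n$.
The graphs in Appendices~\ref{app:negative} and~\ref{app:corollary} have no node
events, and all their node features are $\zero$.

\subsection{Proof for Theorem 1}\label{app:negative}
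\begin{theoremone}
For all $n\ge2$ and $k\ge1$, the moving average of order $k$ on $n$ nodes is not
represented by any formulation of TGN.
\end{theoremone}

\begin{proof}
Fix a formulation. For $u\ne v$, run it on the graph whose only event goes from
$u$ to $v$ at time $1$ with feature $1$. The memories of $u$ and $v$ become
\[
  \mathbf{a}=\mem\bigl(\agg(\msg_s(\zero,\zero,\phi_t(1),1)),\zero\bigr),
  \qquad
  \mathbf{b}=\mem\bigl(\agg(\msg_d(\zero,\zero,\phi_t(1),1)),\zero\bigr),
\]
so the embedding of $u$ is
$\mathbf{c}=g(\mset{h(\mathbf{a},\mathbf{b},1,\zero,\zero)})$, which depends on
neither $u$ nor $v$. The moving average at $u$ is $\boldsymbol{\delta}_v/k$.
Correctness for both $(u,v)=(1,2)$ and $(u,v)=(2,1)$ would give
$\boldsymbol{\delta}_2/k=\mathbf{c}=\boldsymbol{\delta}_1/k$, which is false.
\end{proof}

For $n\ge3$ one may compare $(1,2)$ with $(1,3)$ instead. This keeps the sender
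fixed and does not involve the affinity of a node for itself.

\subsection{Proof for Corollary 1}\label{app:corollary}
\begin{corollaryone}
For all $n\ge2$, $k\ge1$ and nonzero $\mathbf{w}\in\R^k$, the model
\eqref{eq:target} on $n$ nodes is not represented by any formulation of TGN. For
$n\ge3$, this holds even if the entry $[i,j]$ has to be correct only after $i$
has sent at least $k$ events to $j$.
\end{corollaryone}

\begin{proof}
For $u\ne v$, let $u$ send $v$ the features $w_k,\dots,w_1$ at times $1,\dots,k$.
The pair $(\mathbf{s}_u,\mathbf{s}_v)$ starts at $(\zero,\zero)$, and each batch
updates it using only its current value, the times and the features. By
induction, its final value $(\mathbf{a},\mathbf{b})$ does not depend on $(u,v)$.
Neither does the embedding of $u$, which is
$g(\mset{h(\mathbf{a},\mathbf{b},w_r,\zero,\zero):1\le r\le k})$. But the target
$\|\mathbf{w}\|^2\boldsymbol{\delta}_v$ differs between $(1,2)$ and $(2,1)$.

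For the second claim we add a second recipient, as \citet{tjandra} do. Let $u$
go on to send the feature $0$ to a third node $v'$ at times $k+1,\dots,2k$. The
same induction applies to the triple
$(\mathbf{s}_u,\mathbf{s}_v,\mathbf{s}_{v'})$, so the embedding of $u$ does not
depend on $(u,v,v')$. For both $(1,2,3)$ and $(1,3,2)$, node $1$ has sent $k$
events to node $2$. The entry $[1,2]$ should be $\|\mathbf{w}\|^2\ne0$ in the
first case and $0$ in the second.
\end{proof}

\subsection{Proof for Theorem 2}\label{app:positive}
\begin{theoremtwo}
For all $n\ge1$, $k\ge1$ and $\mathbf{w}\in\R^k$, some formulation of TGNv2 with
memory dimension $nk$ represents \eqref{eq:target} on $n$ nodes, however the
events are batched. This includes moving averages and persistent forecasting.
\end{theoremtwo}

\begin{proof}
On $n$-tuples of words of length at most $k$, define
\[
  (\mathbf{a}\star\mathbf{b})[j]=\cut{\mathbf{a}[j]\,\mathbf{b}[j]},
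  \qquad 1\le j\le n.
\]
An entry beyond position $k$ in a word stays beyond position $k$ after any
concatenation. Both bracketings of $\mathbf{a}\star\mathbf{b}\star\mathbf{c}$
therefore have $\cut{\mathbf{a}[j]\,\mathbf{b}[j]\,\mathbf{c}[j]}$ in slot $j$,
and $\star$ is associative.

A message is such a tuple, stored in $\R^{n(k+1)}$ by giving the length and the
zero-padded entries of each word. A memory is a tuple whose words all have length
exactly $k$, that is, a vector in $\R^{nk}$. In particular, the initial memory
$\zero$ has $k$ zeros in each slot, and a message times a memory is a memory.

Take $\phi_n(j)=j$. For an event from $i$ to $j$ with feature $x$, let $\msg_s$
have the word $(x)$ in slot $j$ and the empty word in all other slots. Let
$\msg_d$ and $\msg_n$ have the empty word in every slot. Set
\[
  \agg(\mathbf{m}_1,\dots,\mathbf{m}_b)=\mathbf{m}_b\star\dots\star\mathbf{m}_1,
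  \qquad
  \mem(\mathbf{m},\mathbf{s})=\mathbf{m}\star\mathbf{s}.
\]
Let $\mathbf{m}_1,\dots,\mathbf{m}_N$ be all the messages of node $i$ up to time
$t$, oldest first. By associativity,
$\mathbf{s}_i(t)=\mathbf{m}_N\star\dots\star\mathbf{m}_1\star\zero$ for every
batching. Read from left to right, the $j$-th slots of these factors spell
$H_{ij}(t)$. Hence $\mathbf{s}_i(t)[j]=\cut{H_{ij}(t)}$.

Finally, let $h$ use only its first argument and return
$(\mathbf{w}\cdot\mathbf{s}_i(t)[j])_{j=1}^n=\hat{\mathbf{y}}_t[i,\cdot]$. Let
$g$ be the mean, with $g(\emptyset)=\zero$. If $i$ has a neighbour, then
$\mathbf{z}_i(t)$ is a mean of copies of $\hat{\mathbf{y}}_t[i,\cdot]$. If it has
none, then it has sent nothing, and both vectors are zero.
\end{proof}

\end{document}
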